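# Dictionary-Independent Limits on the Certified Regions of Taylor-Consistent Koopman LQR and MPC

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman LQR and MPC are locally exponentially stabilizing when the closed-loop prediction error of the lifted linear model is below a threshold. One may hope that richer dictionaries meet this threshold on ever larger regions. We show that this can fail for all dictionaries at once. We consider plants with a controllable linearization and *Taylor-consistent* models, whose error is $o(\|(x,u)\|)$ at the origin. We first prove that the least relative error with which Koopman LQR can stabilize a compact set equals the value of a problem that contains no dictionary. We solve this problem in closed form for a class of scalar plants. In any dimension, if the linearization is stable, the input is additive and the drift grows at least like $\|x\|^k$ with $k>1$, all regions certified for Koopman LQR lie in one fixed ball. We then study Koopman MPC with the Riccati terminal cost and an inactive terminal constraint. For a frictionless pendulum with diagonal weights and a small torque limit, no sufficiently accurate consistent model can swing up from near the hanging position, although an inaccurate one can.

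**Keywords:** Model Predictive Control; Koopman Operator; Region of Attraction

## 1. Introduction

Koopman model predictive control (MPC) replaces a nonlinear plant by a linear predictor acting on a dictionary of observables, so that each control step is a convex program (Korda and Mezić, 2018). Shang et al. (2025) proved that this scheme and the associated linear quadratic regulator (LQR) are locally exponentially stabilizing if the closed-loop prediction error is at most $L\|x\|$, with $L$ below a threshold. To meet the threshold near the origin, they propose a Taylor-like condition on the model, which their pendulum model satisfies. They leave open how to identify models that meet their assumptions.

For bilinear kernel models, such proportional error bounds can be ensured from data (see Mezić et al., 2026). For linear models there are structural obstacles to predicting the response to *all* inputs (Iacob et al., 2024; Shang et al., 2026; Heeg and Worthmann, 2026). These obstacles do not settle the matter, because the stability theorem asks for accuracy only under the model's own feedback. Any stable closed loop is well approximated on compact subsets of its basin by a long chain of delay observables. It is therefore plausible that the theorem becomes semiglobal as the dictionary grows.

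We show that, under the Taylor-like condition, it does not. The dictionary can correct the predicted drift, but the predicted effect of the input remains that of the linearization at the origin. Closed-loop accuracy then forces the controller to obey Pontryagin's equations with the adjoint frozen at the origin. These equations may have no stabilizing solution.

Our results, for plants with a controllable linearization, are as follows. For Koopman LQR, the best relative error over all dictionaries is exactly the least residual of the frozen equations (Theorem 1). For a stable linearization with additive input and power-law drift, this bounds all certified regions by one ball (Theorem 2). For a class of scalar plants we compute the best error exactly, and find that the barrier disappears when the linearization is unstable (Theorem 3). When the scalar linearization is zero, the barrier extends to MPC with any terminal ingredients and any horizon $N\ge2$ (Proposition 1). Finally, accurate consistent MPC with the Riccati terminal cost and an inactive terminal constraint cannot swing up a weakly actuated frictionless pendulum (Theorem 4).

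Section 2 states the problem. Sections 3 and 4 treat LQR and MPC, Section 5 gives examples, and Section 6 concludes. Most proofs are in Appendix A.

## 2. Preliminaries and Problem Statement

Consider the plant $x_{t+1}=f(x_t,u_t)$, with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The stage cost is $\|x\|_Q^2+\|u\|_R^2$, where $Q,R\succ0$ and $\|x\|_Q^2=x^\top Qx$. We write $\lambda_Q$ for the least eigenvalue of $Q$. Unmarked norms are Euclidean or spectral. The following assumption holds throughout.

**Assumption 1.** The map $f$ is $C^1$, $f(0,0)=0$, and the pair $(A_0,B_0)=(\partial_xf(0,0),\partial_uf(0,0))$ is controllable.

### 2.1. Koopman models and controllers

As in Shang et al. (2025), a *model* consists of a continuous dictionary $\Psi:\mathbb R^n\to\mathbb R^{n_z}$ and matrices $A,B,C$ such that $\Psi(0)=0$, $C\Psi(x)=x$, $(A,B)$ is stabilizable and $(A,C)$ is observable. The dimension $n_z$ is arbitrary. The one-step error is
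$$e(x,u)=\Psi(f(x,u))-A\Psi(x)-Bu .$$

**Definition 1.** A model is *Taylor-consistent*, or simply *consistent*, if $e(x,u)=o(\|(x,u)\|)$ as $(x,u)\to0$.

This is the Taylor-like condition of Shang et al. (2025, Section 4.3).

*Koopman LQR* is the law $u=K\Psi(x)$, where $K$ is the optimal gain for $z^+=Az+Bu$ with stage cost $\|Cz\|_Q^2+\|u\|_R^2$. With $A_K=A+BK$, the optimal cost matrix $P\succ0$ satisfies
$$P=C^\top QC+A^\top PA_K,\qquad K=-R^{-1}B^\top PA_K .\tag{1}$$
The *Taylor model* is $\Psi(x)=x$, $(A,B)=(A_0,B_0)$. We denote its matrices $P,K,A_K$ by $P_0,K_0,A_c$.

*Koopman MPC* applies the first input of the solution of
$$\begin{aligned}\min\ &\sum_{j=0}^{N-1}\big(\|Cz_j\|_Q^2+\|u_j\|_R^2\big)+\|z_N\|_{\hat P}^2\\ \text{subject to }\ &z_{j+1}=Az_j+Bu_j,\quad u_j\in\mathcal U,\quad z_0=\Psi(x),\quad z_N\in\mathcal Z_{\rm f}.\end{aligned}\tag{2}$$
Here $\hat P\succ0$, and $\mathcal U,\mathcal Z_{\rm f}$ are closed convex neighborhoods of the origin with $K\mathcal Z_{\rm f}\subseteq\mathcal U$. For either controller, $e_{\rm cl}(x)$ denotes $e(x,u)$ at the applied input.

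### 2.2. The stability certificate

Shang et al. (2025) assume
$$\|\Psi(x)\|\le L_\psi\|x\|,\qquad \|e_{\rm cl}(x)\|\le L\|x\| .\tag{3}$$
The threshold in the proof of their Theorem 2, for LQR, is
$$\|P\|\,L\,(L+2\|A_K\|L_\psi)<\lambda_Q .\tag{4}$$
For MPC, the threshold in the proof of their Lemma 4, on which their Theorem 4 rests, implies
$$\|W\|\,L\,(L+2\|A\|L_\psi)<\lambda_Q,\qquad W=\sum_{j=0}^{N-1}(CA^j)^\top QCA^j+(A^N)^\top\hat PA^N .\tag{5}$$

**Definition 2.** A set $X$ is *attracted* if it is invariant for the closed loop and every trajectory in it tends to $0$. A model *certifies* $X$ if $X$ is an attracted neighborhood of $0$ on which (3) holds, with constants satisfying (4) for LQR or (5) for MPC.

The sublevel sets constructed by Shang et al. (2025) are certified in this sense, so our lower bounds apply to them.

### 2.3. Problem statement

We ask which regions a consistent model can certify when the dictionary is free. The constant $L$ changes when observables are rescaled. For LQR we therefore use the *relative error*
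$$\theta(X)=\sup_{x\in X\setminus\{0\}}\frac{\|e_{\rm cl}(x)\|_P}{\|x\|_Q},$$
which does not depend on the lifted coordinates. For a compact set $X_0$, let
$$\Theta(X_0)=\inf\theta(X).$$
The infimum is over all consistent models and all compact sets $X\supseteq X_0$ attracted under their LQR law.

Inequality (4) implies $\theta(X)<1$. Moreover, a convergent trajectory together with the origin is a compact attracted set. Hence
$$x\text{ lies in a set certified for LQR by a consistent model}\ \Longrightarrow\ \Theta(\{x\})<1 .\tag{6}$$

## 3. Infinite-horizon Koopman LQR

### 3.1. Eliminating the dictionary

A consistent model contains the Taylor model as its controllable part.

**Lemma 1.** For every consistent model there is a matrix $E$ such that
$$CE=I,\quad AE=EA_0,\quad B=EB_0,\quad E^\top PE=P_0,\quad A_KE=EA_c,$$
and $\Psi(x)=Ex+o(\|x\|)$.

Call $\mu:\mathbb R^n\to\mathbb R^n$ a *costate field* if it is continuous and $\mu(x)=P_0A_cx+o(\|x\|)$. Its closed loop and its residual are
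$$F_\mu(x)=f\big(x,-R^{-1}B_0^\top\mu(x)\big),\qquad d_\mu(x)=QF_\mu(x)+A_0^\top\mu(F_\mu(x))-\mu(x).\tag{7}$$
The equation $d_\mu=0$ is Pontryagin's condition with the Jacobians of $f$ replaced by $A_0,B_0$. The same approximation underlies zero-order nonlinear MPC (Bock et al., 2007; Zanelli et al., 2019).

**Theorem 1.**

1. For every consistent model, $\mu=E^\top PA_K\Psi$ is a costate field, the LQR law is $-R^{-1}B_0^\top\mu$, and
$$\|e_{\rm cl}(x)\|_P\ge\|d_\mu(x)\|_{P_0^{-1}}\quad\text{for all }x .$$
2. Let $\mu$ be a costate field and let $X$ be compact and attracted under $F_\mu$. There are $c>0$ and $\rho\in(0,1)$ such that, for every $T\ge1$, some consistent model of dimension $n(T+2)$ has the LQR law $-R^{-1}B_0^\top\mu$ and satisfies
$$\|e_{\rm cl}(x)\|_P\le\|d_\mu(x)\|_{P_0^{-1}}+c\rho^T\|x\|\quad\text{on }X .$$
If $d_\mu=0$ on $X$ and $0\in\operatorname{int}X$, these models certify $X$ for large $T$.

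Consequently,
$$\Theta(X_0)=\inf_{\mu,X}\ \sup_{x\in X\setminus\{0\}}\frac{\|d_\mu(x)\|_{P_0^{-1}}}{\|x\|_Q},\tag{8}$$
where $\mu$ ranges over costate fields and $X\supseteq X_0$ over compact sets attracted under $F_\mu$.

The first part projects (1) onto the range of $E$. The second uses LQR with disturbance preview (Tomizuka, 1975), with future values of the nonlinear terms as observables. We choose the last observable so that truncating the preview leaves the feedback unchanged. See Appendix A.2.

### 3.2. Limits on the certified region

When $A_0$ is stable, the frozen adjoint allows only inputs proportional to the size of the trajectory. Such inputs cannot overcome a superlinear drift.

**Theorem 2.** Let $f(x,u)=f_0(x)+B_0u$ with $A_0$ Schur stable. Suppose that $\|f_0(x)\|\ge c_0\|x\|^k$ for $\|x\|\ge s_0$, where $c_0,s_0>0$ and $k>1$. Then there is $c>0$ such that
$$\Theta(\{x\})\ge c\|x\|^{k-1}-1\quad\text{for }\|x\|\ge s_0 .$$
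In particular, one ball contains every set certified for LQR by a consistent model.

If also $\|f_0(x)\|=O(\|x\|^k)$ at infinity, the Taylor model has relative error $O(s^{k-1})$ on a large ball of radius $s$. No consistent model that stabilizes this ball improves on that order.

For scalar plants we can solve (8) exactly.

**Theorem 3.** Let $x^+=f_0(x)+u$ be scalar, with weights $Q=q$ and $R=r$, and write $p=P_0$. Suppose that $f_0$ is odd, $a=f_0'(0)\ge0$, and $f_0(x)/x$ is nondecreasing on $(0,\infty)$. Let $s>0$.

1. If $a<1$, then
$$\Theta(\{\pm s\})=\Theta([-s,s])=\max\left\{0,\ \frac{r(1-a)\,(f_0(s)/s-1)-q}{\sqrt{pq}}\right\}\tag{9}$$
for either sign. If the numerator is negative, some consistent model certifies $[-s,s]$ for LQR.
2. If $a\ge1$, then $\Theta([-s,s])=0$, and some consistent model certifies $[-s,s]$ for LQR.

Within this class, a semiglobal certificate thus always exists when the linearization is not asymptotically stable. It never exists when the linearization is asymptotically stable and the drift is superlinear. Yet every plant in the class is globally stabilized by $u=-f_0(x)$.

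## 4. Koopman MPC

### 4.1. Terminal ingredients and the frozen adjoint

In the simplest case, the barrier holds for every terminal design.

**Proposition 1.** In the setting of Theorem 3, let $a=0$ and $N\ge2$. For any $\mathcal U$, $\hat P$ and $\mathcal Z_{\rm f}$, every nonzero point $x$ of a set certified for MPC by a consistent model satisfies $f_0(x)/x\le1+2q/r$.

For general plants, we consider the regime in which (2) solves the infinite-horizon constrained LQR problem (Scokaert and Rawlings, 1998).

**Assumption 2** (at a state $x$). The terminal weight is $\hat P=P$, problem (2) is feasible at $x$, and its optimal terminal state lies in $\operatorname{int}\mathcal Z_{\rm f}$.

The choice $\hat P=P$ is the limiting case $\hat Q=C^\top QC+K^\top RK$ of the design of Shang et al. (2025). By Lemma 1, the matrix
$$W_0=E^\top WE=\sum_{j=0}^{N-1}(A_0^j)^\top QA_0^j+(A_0^N)^\top P_0A_0^N$$
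is then the same for all consistent models.

**Lemma 2.** For every consistent model and horizon there is a map $\mu:\mathbb R^n\to\mathbb R^n$ with the following property. If Assumption 2 holds at $x$, the MPC input is the projection of $-R^{-1}B_0^\top\mu(x)$ onto $\mathcal U$ in the norm $\|\cdot\|_R$. Moreover, with $x^+$ the true successor, the residual $d=Qx^++A_0^\top\mu(x^+)-\mu(x)$ satisfies
$$|v^\top d|\le\|v\|_{W_0}\|e_{\rm cl}(x)\|_W\quad\text{for all }v\in\mathbb R^n .$$

### 4.2. Swinging up a pendulum

Consider the frictionless pendulum
$$\ddot\varphi=\omega^2\sin\varphi+u,\qquad |u|\le\bar u,$$
with $\omega>0$, sampled exactly with a zero-order hold of period $h$. The state is $x=(\varphi,\dot\varphi)$, and the origin is the upright position. Let $Q=\operatorname{diag}(q_1,q_2)$, $R=r$ and $\Lambda=e^{\omega h}$.

The energy $H=\tfrac12\dot\varphi^2+\omega^2(1+\cos\varphi)$ satisfies $\dot H=u\dot\varphi$. It equals $0$ at the hanging state $(\pi,0)$ and $2\omega^2$ at the origin. For $0\le c<2\omega^2$, define the compact set
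$$D_c=\{x:\ 0<\varphi<2\pi,\ H(x)\le c\}.$$
We say that a model has *accuracy $\vartheta$* at $x$ if
$$\Lambda\,\|W_0\|^{1/2}\,\|e_{\rm cl}(x)\|_W\le\vartheta\lambda_Q\|x\| .\tag{10}$$
On a certified set, a consistent model has accuracy $1/2$. Indeed, Lemma 1 gives $\|A\|\ge\Lambda$ and $\|W_0\|\le\|W\|L_\psi^2$. The left side of (10) is therefore at most $\|A\|\|W\|L_\psi L\|x\|$, and (5) applies.

**Theorem 4.** Fix $\omega,h,q_1,q_2,r>0$ and $\vartheta\ge0$ satisfying one of the following:

- (i) $q_1>\big(\omega^2+\vartheta(1+\omega^2)\big)q_2$;
- (ii) $\vartheta\sqrt{1+\omega^2}<1$;
- (iii) $\vartheta=1/2$, $\omega^2=9.81$, $h=0.02$, $Q=10I$ and $r=1$.

There is $c_*\in(0,2\omega^2]$, equal to $2\omega^2$ in case (i), such that for all $0\le c'<c<c_*$ there is $\bar u_0>0$ with the following property.

Let $\bar u\le\bar u_0$, and take any consistent model and any horizon. Suppose that a closed-loop trajectory starts in $D_{c'}$, and that Assumption 2 and (10) hold at each of its samples in $D_c$. Then it never leaves $D_c$.

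In particular, if $\vartheta=1/2$, no certified set on which Assumption 2 holds meets $D_{c'}$.

Case (i) covers every energy below that of the upright position. Case (ii) covers all diagonal weights. Case (iii) uses the gravity, sampling period and weights of the experiment in Shang et al. (2025).

The proof shows that the torque is saturated outside two short windows, so it cannot pump energy. The vectors $v_\pm=(1,\pm\omega)$ satisfy
$$A_0v_\pm=\Lambda^{\pm1}v_\pm,\qquad 2\omega^2B_0=(\Lambda-1)v_++(\Lambda^{-1}-1)v_- .\tag{11}$$
Let $d_t$ be the residual of Lemma 2 at $x_t$, and put $\gamma_t^\pm=v_\pm^\top(Qx_{t+1}-d_t)$.

**Lemma 3.** Under (i), (ii) or (iii), there is $c_*\in(0,2\omega^2]$, equal to $2\omega^2$ in case (i), with the following property. For each $c<c_*$ there are constants $\alpha_\pm\le\beta_\pm$, independent of the model, $N$ and $\bar u$, with $\alpha_++\alpha_->0$. They satisfy $\alpha_\pm\le\gamma_t^\pm\le\beta_\pm$ whenever Assumption 2 and (10) hold at $x_t$ and the motion stays in $D_c$ during $[th,(t+1)h]$.

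**Proof of Theorem 4.** Put $\alpha=\alpha_++\alpha_-$ and $\beta=\beta_++\beta_-$, and assume $\bar u\le\alpha/(4r\omega^2)$. Suppose that the energy first reaches $c$ at a time $\tau\in(Th,(T+1)h]$. The motion stays in $D_c$ until $\tau$.

*Step 1: the switching function.* Let $s_t^\pm=(1-\Lambda^{\pm1})v_\pm^\top\mu(x_t)$. By Lemma 2 and (11), $u_t$ is $(s_t^++s_t^-)/(2r\omega^2)$ clipped to $[-\bar u,\bar u]$, for $t\le T$. For $t<T$, the definition of $d_t$ gives
$$s_{t+1}^+=\Lambda^{-1}s_t^++(1-\Lambda^{-1})\gamma_t^+,\qquad s_t^-=\Lambda^{-1}s_{t+1}^-+(1-\Lambda^{-1})\gamma_t^- .$$
Both recursions take convex combinations. Run the first forward from the value $\alpha_+$ at time $0$, and the second backward from the value $\alpha_-$ at time $T$. This gives particular solutions in $[\alpha_\pm,\beta_\pm]$. Hence, for some real $k_1,k_2$ and all $0\le t\le T$,
$$s_t^++s_t^-=\sigma_t+y_t,\qquad\sigma_t\in[\alpha,\beta],\qquad y_t=k_1\Lambda^{-t}+k_2\Lambda^t .$$

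*Step 2: saturation.* If $y_t\ge-\alpha/2$, then $u_t=\bar u$. If $y_t\le-2\beta$, then $u_t=-\bar u$. Call the remaining times *free*. The sequence $y_t$ has at most two monotone pieces. Thus $\{0,\dots,T\}$ splits into at most four runs of constant torque and at most two runs of free times.

If $t-j$, $t$ and $t+j$ are free, then
$$-4\beta<y_{t-j}+y_{t+j}=2\cosh(j\omega h)\,y_t<-\alpha\cosh(j\omega h).$$
Hence $j\omega h<\ln(8\beta/\alpha)$, and a free run lasts at most $2\omega^{-1}\ln(8\beta/\alpha)+2h$ units of time.

*Step 3: the work done.* In $D_c$ we have $0<\varphi<2\pi$ and $|\dot\varphi|\le2\omega$. Up to time $\tau$, each constant run therefore adds at most $2\pi\bar u$ to the energy. Each free run adds at most $2\omega\bar u$ times its duration. It follows that
$$c-c'\le\Gamma\bar u,\qquad\Gamma=8\pi+8\ln(8\beta/\alpha)+8\omega h .$$
This is impossible when $\bar u\le\bar u_0:=\min\{\alpha/(4r\omega^2),\,(c-c')/(2\Gamma)\}$.

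The last claim follows because trajectories in a certified set have accuracy $1/2$ and converge to $0\notin D_c$. $\square$

Neither the torque limit nor consistency prevents a swing-up once accuracy is given up.

**Proposition 2.** Let $2\omega h\le\pi$. For every $\bar u>0$, $c<2\omega^2$ and $x_0\in D_c$, there are a consistent model with four observables and a terminal set such that, for every $N\ge1$, Koopman MPC steers $x_0$ to the origin with Assumption 2 holding along the way.

**Remark 1** (Comparison with existing limitations). Shang et al. (2026) and Heeg and Worthmann (2026) study linear models that must describe the plant for all inputs. The closed-loop error is a different quantity, and Theorem 3 shows that it can be arbitrarily small for controllable nonlinear plants. The obstruction of Liu et al. (2025) concerns several limit sets, whereas an attracted set has only one. For the pendulum, continuity of a small feedback forces a closed-loop equilibrium near the hanging state, but that equilibrium could be unstable. Theorem 4 excludes a whole neighborhood. Finally, zero-order MPC freezes the adjoint by design, to save computation. Theorem 1 shows that an accurate consistent Koopman LQR has no other choice.

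## 5. Examples

**Example 1** (A quadratic drift). Let $x^+=x|x|+u$ and $q=r=1$. Taylor LQR is $u=0$, with region of attraction $(-1,1)$. Formula (9) reads
$$\Theta([-s,s])=\max\{0,s-2\}.$$
Consistent models certify $[-s,s]$ for LQR whenever $s<2$. None certifies a point with $|x|>3$, either for LQR or for MPC with $N\ge2$.

Consistency cannot be dropped. Take $\Psi(x)=(x,x|x|)$, $C=[1\ \ 0]$, and
$$A=\begin{bmatrix}0.08&0.84\\-2.1&4.45\end{bmatrix},\qquad B=\begin{bmatrix}0.84\\4.2\end{bmatrix}.$$
Then (1) holds with
$$P=\begin{bmatrix}5/3&-4/7\\-4/7&16/15\end{bmatrix},\qquad K=\begin{bmatrix}\tfrac12&-1\end{bmatrix},\qquad A_K=\operatorname{diag}(\tfrac12,\tfrac14).$$
The closed loop is $x^+=x/2$, and $e_{\rm cl}\equiv0$. This model certifies every interval $[-s,s]$. It is inconsistent, since $CB\ne1$.

**Example 2** (Accuracy can destroy global stability). For $x=(\xi_1,\xi_2)$, put $y=\xi_1-\xi_2$ and $\chi=y-\sin y$. Consider the globally Lipschitz plant
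$$x^+=100\,\chi\,(1,1)+u,\qquad Q=I,\quad R=\operatorname{diag}(3,1).$$
Here $A_0=0$ and $B_0=P_0=I$. Taylor LQR is $u=0$. It is globally exponentially stabilizing and reaches the origin in two steps.

Now take a consistent Koopman LQR whose relative error is at most $1$ along the trajectory from $(2,0)$. By Theorem 1, $Ru=d-x^+$ with $\|d\|\le\|x\|$. Hence
$$x^+=(75\chi+d_1/4,\ 50\chi+d_2/2).$$
Suppose that $y\ge2$ and $\|x\|\le8y$, as holds initially. Then $\chi\ge y/2$ and $\|d\|\le16\chi$, so
$$y^+\ge(25-4\sqrt5)\chi\ge16\chi\ge8y,\qquad\|x^+\|\le99\chi\le8y^+ .$$
By induction, the trajectory diverges. In particular, no consistent model certifies $(2,0)$ for LQR.

## 6. Conclusions

For Taylor-consistent models, the local guarantee of Shang et al. (2025) cannot in general be made semiglobal by enlarging the dictionary. For LQR, formula (8) gives the exact error needed to stabilize a region. Our lower bounds assume exact consistency. The pendulum result also assumes no friction, a small torque limit and Assumption 2. It does not cover terminal weights larger than $P$ or an active terminal constraint. Whether those features permit a certified swing-up remains open.

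## Appendix A. Technical proofs

Put $G=B_0R^{-1}B_0^\top$. For the Taylor model, (1) gives
$$P_0=Q+A_0^\top P_0A_c,\qquad A_c=A_0-GP_0A_c .\tag{12}$$

### A.1. Proof of Lemma 1

Start from $x_0=0$ and apply a small input sequence $\mathbf u=(u_0,\dots,u_{k-1})$. Differentiability of $f$ and consistency give
$$x_k=\sum_{j<k}A_0^{k-1-j}B_0u_j+o(\|\mathbf u\|),\qquad\Psi(x_k)=\sum_{j<k}A^{k-1-j}Bu_j+o(\|\mathbf u\|).\tag{13}$$
Since $C\Psi(x_k)=x_k$, we obtain $CA^jB=A_0^jB_0$ for all $j$. Thus $CA=A_0C$ on the controllable subspace $\mathcal R$ of $(A,B)$.

The restriction $C|_{\mathcal R}$ is onto because $(A_0,B_0)$ is controllable. If $z\in\mathcal R$ and $Cz=0$, then $CA^jz=A_0^jCz=0$ for all $j$, so $z=0$ by observability. Let $E=(C|_{\mathcal R})^{-1}$. The first three identities follow.

For any input sequence, the lifted trajectory from $Ex$ is the image under $E$ of the Taylor trajectory from $x$, and the costs agree. Hence $E^\top PE=P_0$ and $A_KE=EA_c$.

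Finally, $\mathbf u\mapsto x_n$ is a $C^1$ submersion at $0$. Every small $x$ therefore equals $x_n$ for some $\mathbf u=O(\|x\|)$. Now (13) yields $\Psi(x)=Ex+o(\|x\|)$. $\square$

### A.2. Proof of Theorem 1

**Part 1.** Lemma 1 shows that $\mu$ is a costate field. Together with (1), it gives
$$K\Psi(x)=-R^{-1}B_0^\top\mu(x),\qquad E^\top P\Psi(x)=Qx+A_0^\top\mu(x).$$
Since $e_{\rm cl}=\Psi\circ F_\mu-A_K\Psi$, it follows that $E^\top Pe_{\rm cl}=d_\mu$. For every $v$,
$$v^\top d_\mu\le\|Ev\|_P\|e_{\rm cl}\|_P=\|v\|_{P_0}\|e_{\rm cl}\|_P .$$
Taking $v=P_0^{-1}d_\mu$ proves the bound.

**Part 2.** *The matrices.* For $T\ge0$, let $z=(x,w_0,\dots,w_T)$ with $w_j\in\mathbb R^n$. Set $Cz=x$ and define $A,B$ by
$$x^+=A_0x+B_0u+w_0,\qquad w_j^+=w_{j+1}\ \ (j<T),\qquad w_T^+=0 .$$
This system is stabilized by $u=K_0x$. It is observable, because successive outputs reveal $w_0,\dots,w_T$. The matrix identities of Lemma 1 hold with $Ex=(x,0,\dots,0)$.

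Write $Mz:=E^\top PA_Kz=P_0A_cx+\sum_jY_jw_j$. The first block of $A_Kz$ is $\bar x=A_0x-GMz+w_0$. By (1), $Mz=Q\bar x+A_0^\top MA_Kz$, and (12) turns this into
$$Mz=P_0\bar x+A_0^\top\sum_{j<T}Y_jw_{j+1}.\tag{14}$$
Comparing coefficients gives $Y_j=Z^jY$, where
$$Y=(I+P_0G)^{-1}P_0,\qquad Z=(I+P_0G)^{-1}A_0^\top .$$

*The dictionary.* Write $F=F_\mu$, and set
$$\nu(x)=\mu(x)-P_0A_cx,\qquad g=Y^{-1}(\nu-Z\,\nu\circ F).$$
Define
$$\Psi(x)=\big(x,\ g(x),\ g(F(x)),\ \dots,\ g(F^{T-1}(x)),\ Y^{-1}\nu(F^T(x))\big).$$
By (12), $F(x)=A_cx+o(\|x\|)$. All blocks of $\Psi$ after the first are therefore continuous and $o(\|x\|)$, so the model is consistent. At $z=\Psi(x)$, the sum $\sum_jZ^jYw_j$ telescopes to $\nu(x)$. Thus $M\Psi=\mu$. The LQR law is the prescribed one, and the closed loop is exactly $F$.

*The error.* Let $T\ge1$. The first block of $e_{\rm cl}$ is $F-(A_0x-G\mu+g)$. We have
$$P_0(A_0x-G\mu)=P_0A_cx-P_0G\nu,\qquad P_0g=(I+P_0G)\nu-A_0^\top\nu\circ F .$$
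Hence $P_0$ times the first block equals $P_0F+A_0^\top\nu\circ F-\mu$, which is $d_\mu$ by (12). The other blocks vanish except for the last two:
$$e_{\rm cl}=EP_0^{-1}d_\mu+\big(0,\dots,0,\ (g-Y^{-1}\nu)\circ F^T,\ Y^{-1}\nu\circ F^{T+1}\big).\tag{15}$$

*Uniform bounds.* The origin is locally exponentially stable for $F$. By continuity and compactness, all trajectories in $X$ enter a small invariant neighborhood of it within a common time. Also, $F$, $g$ and $\nu$ are bounded on $X$ by multiples of $\|x\|$. Hence $\|F^j(x)\|\le c_1\rho^j\|x\|$ on $X$ for some $c_1$ and $\rho<1$.

It follows that the last term in (15) is $O(\rho^T)\|x\|$ on $X$, and that $L_\psi$ can be chosen independently of $T$.

The feedback $u=K_0x$ costs at most $c_2(\|x\|^2+\sum_j\|w_j\|^2)$, with $c_2$ independent of $T$, because $A_c$ is Schur stable. Thus $\|P\|\le c_2$. Since $K^\top RK\preceq P$ and $\|A\|\le\|A_0\|+1$, the norm $\|A_K\|$ is also bounded in $T$.

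Finally, $\|EP_0^{-1}d_\mu\|_P=\|d_\mu\|_{P_0^{-1}}$, which proves the error bound. If $d_\mu=0$ on $X$, then $L=O(\rho^T)$, so (4) holds for large $T$. The two parts together give (8). $\square$

### A.3. Proof of Theorem 2

Consider a convergent closed-loop trajectory from $x$ with relative error at most $\theta$. Let $S=\max_t\|x_t\|\ge\|x\|$. Write $\mu_t=\mu(x_t)$ and $d_t=d_\mu(x_t)$. By Theorem 1,
$$\mu_t=Qx_{t+1}+A_0^\top\mu_{t+1}-d_t,\qquad\|d_t\|\le\theta\sqrt{\|P_0\|\|Q\|}\;S .$$
The sequence $\mu_t$ is bounded and $A_0$ is Schur stable. Iterating gives
$$\|\mu_t\|\le\Big(\sum_{j\ge0}\|A_0^j\|\Big)\Big(\|Q\|+\theta\sqrt{\|P_0\|\|Q\|}\Big)S .\tag{16}$$
At a time when $\|x_t\|=S$, the identity $f_0(x_t)=x_{t+1}+G\mu_t$ gives $c_0S^k\le c_1(1+\theta)S$. Here $c_1$ depends only on $A_0,B_0,Q,R$. This proves the bound on $\Theta$, and (6) gives the last claim. $\square$

### A.4. Proof of Theorem 3

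**Lower bound.** Let $a<1$, and consider a trajectory from $s$ or $-s$ as in Appendix A.3. Inequality (16) becomes $|\mu_t|\le(q+\theta\sqrt{pq})S/(1-a)$. Therefore
$$\frac{f_0(s)}s\le\frac{f_0(S)}S\le1+\frac{q+\theta\sqrt{pq}}{r(1-a)} .$$
So $\theta$ is at least the right side of (9).

**Upper bound.** If $a\ge1$, set $\theta=0$ and $\varepsilon=1$. If $a<1$, take any $\theta\ge0$ with
$$\frac{f_0(s)}s<1+\frac{q+\theta\sqrt{pq}}{r(1-a)},\tag{17}$$
and choose $\varepsilon>0$ such that $f_0(x)<x$ on $(0,\varepsilon]$. We work on $[0,\infty)$ and extend all functions oddly. Put
$$\tilde q(y)=\big(q+\theta\sqrt{pq}\,\min\{1,y/\varepsilon\}\big)y .$$

*Existence of the field.* Starting from $\mu_0=0$, define
$$J_k=\big(\mathrm{id}+(\tilde q+a\mu_k)/r\big)^{-1},\qquad\mu_{k+1}=r(\mathrm{id}-J_k)\circ f_0 .$$
The function $f_0$ is nonnegative and nondecreasing. By induction, each $\mu_k$ is continuous and nondecreasing with $\mu_k(0)=0$, and both $J_k$ and $\mathrm{id}-J_k$ are nondecreasing and $1$-Lipschitz.

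Increasing $\mu_k$ decreases $J_k$, so $0\le\mu_k\le\mu_{k+1}\le rf_0$. The sequence is locally equicontinuous and hence converges locally uniformly to some $\mu$. The map $F_k=J_k\circ f_0=f_0-\mu_{k+1}/r$ satisfies $\mu_{k+1}=(\tilde q+a\mu_k)\circ F_k$. In the limit,
$$\mu=\tilde q\circ F+a\,\mu\circ F,\qquad F=f_0-\mu/r,\qquad0\le F\le f_0 .\tag{18}$$

*Slope at the origin.* We claim that $\mu(x)/x\to b_*:=pA_c=apr/(r+p)$. If $a=0$, this follows from $0\le\mu\le rf_0$. If $a>0$, then (18) gives $F(x)>0$ for $x>0$, and
$$\frac{\mu(x)}x=\frac{f_0(x)}x\cdot\frac{r\ell}{r+\ell},\qquad\ell=\frac{\tilde q(F(x))+a\mu(F(x))}{F(x)} .$$
Let $b_-\le b_+$ be the lower and upper limits of $\mu(x)/x$ at $0$. Both lie in $[0,ra]$. With $\eta(b)=ar(q+ab)/(r+q+ab)$, we obtain $b_+\le\eta(b_+)$ and $b_-\ge\eta(b_-)$.

The function $\eta$ is increasing and concave, and $\eta(0)>0$. Also $\eta(b_*)=b_*$, since $q+ab_*=p$ by (12). Hence $b_+\le b_*\le b_-$, proving the claim. Thus $\mu$ is a costate field, and $F(x)/x\to A_c<1$.

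*Attraction.* By (18), a fixed point $x>0$ of $F$ satisfies $(1-a)\mu(x)=\tilde q(x)$. This is impossible if $a\ge1$. If $a<1$, there is no fixed point in $(0,\varepsilon]$, where $F\le f_0<\mathrm{id}$. A fixed point in $[\varepsilon,s]$ would make $f_0(x)/x$ equal to the right side of (17), contrary to monotonicity. Therefore $0\le F(x)<x$ on $(0,s]$, and $[-s,s]$ is attracted.

*Residual.* On this interval,
$$|d_\mu(x)|=|qF(x)-\tilde q(F(x))|\le\theta\sqrt{pq}\,|x| .$$
Formula (8) gives $\Theta([-s,s])\le\theta$. Taking the infimum over $\theta$ proves (9). If $a\ge1$, or if the numerator in (9) is negative, we may take $\theta=0$. Theorem 1 then provides a certifying model. $\square$

### A.5. Proof of Proposition 1

By Lemma 1, $AB=0$ and $CB=1$. Since $N\ge2$, the input $u_0$ enters (2) only through the constraint $u_0\in\mathcal U$ and the terms $ru_0^2+q\bar x^2$, where $\bar x=CAz_0+u_0$. Optimality and $0\in\mathcal U$ give $(ru_0+q\bar x)u_0\le0$. Hence $r|u_0|\le q|\bar x|$.

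We have $\bar x=x^+-Ce_{\rm cl}(x)$. Since $W\succeq qC^\top C$, inequality (5) gives $|Ce_{\rm cl}(x)|\le|x|$ on a certified set. Thus
$$|f_0(x)|\le|x^+|+\frac qr\big(|x^+|+|x|\big).$$
Apply this at a point of the trajectory with largest modulus $S$. We obtain $f_0(S)/S\le1+2q/r$, and monotonicity finishes the proof. $\square$

### A.6. Proof of Lemma 2

Consider (2) with $\hat P=P$, an arbitrary initial state $z$, and no terminal constraint. This relaxed problem has a unique solution. Let $\Pi$ be the projection onto $\mathcal U$ in $\|\cdot\|_R$. A trajectory is optimal exactly when
$$p_N=Pz_N,\qquad p_j=C^\top QCz_j+A^\top p_{j+1},\qquad u_j=\Pi(-R^{-1}B^\top p_{j+1}).\tag{19}$$
Write $p_j(z)$ for the optimal costates, and set $\mu(x)=E^\top p_1(\Psi(x))$. By Lemma 1,
$$E^\top p_0(\Psi(x))=Qx+A_0^\top\mu(x)\quad\text{for all }x .\tag{20}$$

If Assumption 2 holds at $x$, convexity shows that (2) and its relaxation have the same solution. This gives the formula for the input.

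Append $u_N=Kz_N\in\mathcal U$, $z_{N+1}=A_Kz_N$ and $p_{N+1}=Pz_{N+1}$ to this solution. By (1), the shifted sequence satisfies (19). Hence $p_0(z_1)=p_1(\Psi(x))$. With (20), this gives
$$d=E^\top\big(p_0(\Psi(x^+))-p_0(z_1)\big),\qquad\Psi(x^+)-z_1=e_{\rm cl}(x).$$

It remains to bound this difference. Stack the predicted states as $\zeta=Oz+\mathcal T\mathbf u$, where $O$ stacks $I,A,\dots,A^N$. Let $\bar Q=\operatorname{diag}(C^\top QC,\dots,C^\top QC,P)$. Then $W=O^\top\bar QO$ and $p_0=O^\top\bar Q\zeta$.

Let $\Delta$ denote differences between the solutions for two initial states. Adding their variational inequalities gives $\Delta\zeta^\top\bar Q\,\mathcal T\Delta\mathbf u\le0$. Thus $\|\Delta\zeta\|_{\bar Q}^2\le\Delta\zeta^\top\bar QO\Delta z$, and so $\|\Delta\zeta\|_{\bar Q}\le\|\Delta z\|_W$. Consequently,
$$|v^\top d|=|(OEv)^\top\bar Q\Delta\zeta|\le\|v\|_{W_0}\|e_{\rm cl}(x)\|_W.\qquad\square$$

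### A.7. Proof of Lemma 3

Let $\kappa_\pm$ be upper bounds for $\|v_\pm\|_{W_0}/\|W_0\|^{1/2}$ that hold for all $N$. We may always take $\kappa_\pm=\sqrt{1+\omega^2}$. Lemma 2 and (10) give
$$|v_\pm^\top d_t|\le\vartheta\lambda_Q\kappa_\pm\|x_t\|/\Lambda .\tag{21}$$
The upper bounds $\beta_\pm$ therefore exist by compactness of $D_c$.

*Case (i).* In $D_c$ we have $\dot\varphi^2\le2\omega^2(1-\cos\varphi)\le\omega^2\varphi^2$. Hence $\varphi_t\le\Lambda\varphi_{t+1}$ and $\|x_t\|\le\sqrt{1+\omega^2}\,\Lambda\varphi_{t+1}$. Using $\lambda_Q\le q_2$, we obtain
$$\gamma_t^\pm\ge\big(q_1-\omega^2q_2-\vartheta(1+\omega^2)q_2\big)\varphi_{t+1}.$$
The coefficient is positive, and $\varphi$ has a positive minimum on $D_c$.

*Cases (ii) and (iii).* By (21), we may take
$$\alpha_\pm=\min_{D_c}v_\pm^\top Qx-\vartheta\lambda_Q\kappa_\pm\max_{D_c}\|x\| .$$
As $c\to0$, the set $D_c$ shrinks to $(\pi,0)$, so
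$$\alpha_++\alpha_-\to\pi\big(2q_1-\vartheta\lambda_Q(\kappa_++\kappa_-)\big).$$
It suffices that this limit be positive. In case (ii), this follows from $\lambda_Q\le q_1$. In case (iii), we need $\kappa_++\kappa_-<4$. We take $\kappa_+=\sqrt{10.81}<3.29$ and improve $\kappa_-$ as follows.

The form $W_0$ is the cost, for the Taylor model, of applying zero input for $N$ steps and the optimal input afterwards. Therefore
$$W_0\succeq P_0,\qquad\|v_-\|_{W_0}^2\le\frac{\|v_-\|_Q^2}{1-\Lambda^{-2}}=\frac{10(1+\omega^2)\Lambda^2}{\Lambda^2-1}.$$
The vector $w=(\omega,1)$ satisfies $w^\top A_0=\Lambda w^\top$ and $w^\top B_0=(\Lambda-1)/\omega$. Every convergent Taylor trajectory thus obeys
$$w^\top x_0=-\frac{\Lambda-1}{\omega}\sum_{t\ge0}\Lambda^{-t-1}u_t .$$
Cauchy–Schwarz and $r=1$ give $P_0\succeq\omega^2\frac{\Lambda+1}{\Lambda-1}ww^\top$. Since $\Lambda<1.07$,
$$\frac{\|v_-\|_{W_0}^2}{\|W_0\|}\le\frac{10\Lambda^2}{\omega^2(\Lambda+1)^2}<0.53^2 .$$
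Taking $\kappa_-=0.53$ gives $\kappa_++\kappa_-<3.82$. $\square$

### A.8. Proof of Proposition 2

Swing-up with small torque is classical in continuous time (Åström and Furuta, 2000). For the sampled plant we use the recurrence argument of Lobry (1974).

*Steering with $|u|\le\varepsilon$.* Fix $\varepsilon>0$ and let $\Phi=f(\cdot,0)$. From every initial state, the derivative of $(u_0,u_1)\mapsto x_2$ at $0$ is invertible. Otherwise, a nonzero solution of the adjoint equation $\ddot\psi=\omega^2\cos\varphi(t)\,\psi$ would have zero integral over both $[0,h]$ and $[h,2h]$. It would then have two zeros less than $2h\le\pi/\omega$ apart, contradicting Sturm's comparison theorem.

By the implicit function theorem, every state has an open neighborhood $U$ with two properties. Any point of $U$ can be steered to any point of $\Phi^2(U)$, and any point of $\Phi^{-2}(U)$ to any point of $U$. Each transfer takes two steps with $|u|\le\varepsilon$.

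The set $D=\bigcup_{c<2\omega^2}D_c$ is open, bounded, connected and invariant under the area-preserving map $\Phi$. For $U\subseteq D$, Poincaré recurrence gives $y\in U$ and $k\ge4$ with $\Phi^k(y)\in U$. Any two points of $U$ can then be joined by passing through $\Phi^2(y),\dots,\Phi^{k-2}(y)$. By connectedness, any two points of $D$ can be joined.

The origin is a fixed point of $\Phi$ in the closure of $D$, so it too can be reached from $x_0$. After removing loops, we obtain distinct nonzero states $x_0,\dots,x_{l-1}$, with $x_l=0$ and inputs $|u_t|\le\varepsilon$.

*The model.* Choose a continuous $\mu$ that equals $P_0A_cx$ near $0$ and satisfies $\mu(x_t)=-rB_0u_t/\|B_0\|^2$ for $t<l$. Use the model of Appendix A.2 with $T=0$, so that $\Psi(x)=(x,Y^{-1}\nu(x))\in\mathbb R^4$. Its matrices do not depend on $\mu$. Let $\mathcal Z_{\rm f}=\{z:\|z\|_P^2\le r\bar u^2\}$.

The LQR input at $x_t$ is $u_t$. By (14), the predicted successor is $(P_0^{-1}\mu(x_t),0)$, whose norm is at most a fixed multiple of $\varepsilon$. For small $\varepsilon\le\bar u$, it lies in $\operatorname{int}\mathcal Z_{\rm f}$. The rest of the LQR plan remains there and satisfies the torque limit. The LQR plan therefore solves (2) for every $N\ge1$, and Assumption 2 holds. The closed loop follows $x_0,\dots,x_l=0$. $\square$
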